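\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\qLF}{q^{\mathrm{LF}}}
\newcommand{\und}[1]{\underline{#1}}
\newcommand{\BAR}[1]{\overline{#1}}

\title{\bf Prices behind Quantities:\\
A Short Proof of Kang's Robust Regulation Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the main theorems of
\citet{kang26}, under their original assumptions. Utility is quasilinear,
and is smooth, increasing, and strictly concave in consumption; costs and
externalities are linear. A regulator knows the distribution of preferences
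and the mean external benefit, but not who generates that benefit.
Worst-case welfare is then uniquely maximized by laissez faire subject to a
quantity floor. I prove this by writing down one profile of external
benefits under which the floor is first best and at which its welfare is
lowest. The profile comes from a scalar equation, and a pointwise comparison
gives optimality and uniqueness together. With strict increasing differences
and a positive density on a box of types, as Kang assumes, taking the minimum
of two random types extends the proof to negative selection in any dimension.
\\[2ex]
\emph{JEL classification}: D81, D82, H23\\[1ex]
\emph{Keywords}: quantity floors, externalities, robustness, virtual prices,
saddle points
\end{abstract}

\section{Introduction}

Many externalities are regulated by a legal minimum or maximum. Drivers must
carry a minimum of liability insurance, new houses must have a minimum of
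insulation, and anglers may keep only so many fish in a day. Economists tend
to prefer corrective prices, which let each person respond according to his
own costs and benefits.

\citet{kang26} has recently given a welfare argument for such rules. In that
paper, agents have smooth, increasing, strictly concave utility for a good,
and each unit that they consume confers a benefit on others. The benefit
differs across agents. The regulator knows its mean and the distribution of
preferences, and she may use any nonlinear price schedule. If she judges a
policy by its worst case, then she should set a floor on consumption and
otherwise leave the market alone.

Kang's proof solves this max--min problem from the inside out. It first finds
the worst case of every monotone allocation, as a limit along a sequence of
increasingly concentrated externalities. It then optimizes the allocation for
each value of its essential infimum, and optimizes over that value. A separate
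concavity argument gives uniqueness.

This paper replaces those steps with one observation: \emph{the optimal floor
is the Pigouvian optimum for an admissible profile of externalities}. To see
the idea, fix an insulation standard and ask what per-unit subsidy would just
persuade each homeowner to meet it voluntarily. Raise the standard until these
subsidies average to the known mean benefit. The regulator cannot rule out
that each homeowner's external benefit is exactly his subsidy. If it is, the
standard is first best, and every other allocation does strictly worse. This
profile is also the worst case for the standard, since all of the benefit
comes from homeowners who install the bare minimum. So the standard guarantees
a level of welfare that no other allocation can guarantee. Written in symbols,
this is the proof of the first main result (Theorem~\ref{thm:unknown}).

The second main result (Theorem~\ref{thm:sign}) concerns a regulator who knows
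the direction of selection: whether stronger demand goes with larger or
smaller external benefits. Here I also use Kang's assumptions that utility has
strict increasing differences and that types have a positive density on a box.
Under positive selection a uniform subsidy is optimal, and my argument is
essentially Kang's. Under negative selection the floor remains optimal. To
show this, I draw one type from the population and another in proportion to
the subsidies above. Their coordinatewise minimum defines a negatively
selected profile that is at least as bad for every implementable allocation.

The same construction gives Kang's results for negative externalities and for
bounded external benefits. In the bounded case it also determines the exact
optimum under negative selection when the type distribution is associated, for
example when its coordinates are independent.

\subsection{Related Literature}

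The closest work is \citet{kang26}, to whom the model,
Theorems~\ref{thm:unknown}--\ref{thm:harm}, and
Proposition~\ref{prop:support}(a) are due. I know of no other proof of these
results. That paper indicates two shortcuts for unknown selection: a footnote
concentrates the externality uniformly on small boxes, and the Supplemental
Appendix, in a related model, concentrates it on level sets of the allocation.
These shorten the calculation of the worst case, after which the regulator's
problem still has to be solved. Kang also derives, as a first-order condition
for an interior floor, the scalar equation from which I start. What I add is
that the integrand in this condition is itself a worst-case profile, and that
this fact proves the theorem.

The comparison of instruments goes back to \citet{weitzman74}, and corrective
pricing with heterogeneous externalities to \citet{diamond73}. Worst-case
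criteria enter the comparison in \citet{hill24}, where abatement costs are
ambiguous, and in \citet{mishraetal26}, where a procurement mechanism must
offer the best welfare guarantee. The uncertainty in those two papers differs
from the uncertainty about selection studied here.

The tools below are classical. Verifying a max--min policy against one least
favorable environment is a standard method in robust design; see
\citet{bergemannschlag11} and \citet{carroll17}. That a subsidy equal to the
external benefit yields the first best is the principle of \citet{pigou20}.
The price at which a consumer would freely choose a rationed quantity is the
\emph{virtual price} of \citet{rothbarth41} and \citet{nearyroberts80}. The
projection by which I treat interior and corner floors together is the one
used in normal maps \citep{robinson92}. Comparing distributions through
ordered random vectors is the usual coupling argument for stochastic dominance
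\citep[Section~6.B]{shakedshanthikumar07}.

\section{Framework}

This section restates Kang's model and notes where each assumption is needed.

\subsection{Model}\label{sec:model}

A good is produced at constant marginal cost $c>0$ and consumed by a unit mass
of agents. An agent's type $\theta$ lies in the box
$\Theta=\prod_{i=1}^d[\und\theta_i,\BAR\theta_i]$, ordered coordinatewise. The
distribution $F$ of types has a positive density $f$. Consuming $y\in[0,A]$,
where $A>0$, is worth $u(y,\theta)$ in money to type $\theta$. The function
$u$ is continuous, and twice continuously differentiable in quantity, with
derivatives $u_q>0$ and $u_{qq}<0$ on $(0,A)$. It has strict increasing
differences: for $y'>y$, the gain $u(y',\theta)-u(y,\theta)$ is strictly
increasing in $\theta$.

An \emph{allocation} is a measurable function $q:\Theta\to[0,A]$, and I write
$q\neq q'$ when two allocations differ on a set of positive measure. The
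regulator posts a schedule $T:[0,A]\to\R\cup\{+\infty\}$, finite somewhere. An
allocation is \emph{implementable} if, for some schedule, $q(\theta)$
maximizes $u(y,\theta)-T(y)$ for every $\theta$.

Each unit that an agent consumes creates an external benefit $\xi\geq0$, which
varies across agents. I call $m(\theta)=\E[\xi\mid\theta]$ the \emph{profile}
of external benefits. Payments cancel out of total surplus, which is
\[
W(q,m)=\E_F\big[u(q(\theta),\theta)-(c-m(\theta))\,q(\theta)\big].
\]
The regulator knows $F$ and the mean benefit $\mu>0$. She also knows that the
profile belongs to one of three given sets:
\begin{enumerate}[label=\emph{(\roman*)}]
\item \textbf{Unknown selection.} The set $\calM_0$ of measurable
$m:\Theta\to\R_+$ with $\E_F[m]=\mu$.
\item \textbf{Positive selection.} The set $\calM_+$ of $m\in\calM_0$ with
$\E_F[m\phi]\geq\mu\E_F[\phi]$ for all bounded nondecreasing $\phi$.
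\item \textbf{Negative selection.} The set $\calM_-$ of $m\in\calM_0$ with
$\E_F[m\phi]\leq\mu\E_F[\phi]$ for all bounded nondecreasing $\phi$.
\end{enumerate}
Given the relevant set $\calM$, the \emph{guarantee} of $q$ is
$\inf_{m\in\calM}W(q,m)$. An implementable allocation is \emph{optimal} if no
implementable allocation has a larger guarantee.

\subsection{Discussion of Assumptions}

\paragraph{Reports of the externality.}
Kang begins with mechanisms in which agents report $\xi$ as well as $\theta$,
uses a lemma to reduce them to allocations that depend only on $\theta$, and
states the theorems for the resulting problem, which is the one above. I do
not use that lemma. Appendix~\ref{app:reports} shows that the conclusions for
the larger class of mechanisms follow directly from the proofs below.

\paragraph{Smoothness.}
Of the assumed smoothness I need only that $u_q$ is continuous in quantity.
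(It is measurable in $\theta$ as a limit of difference quotients.) The proofs
of Theorems~\ref{thm:unknown} and~\ref{thm:sign} are unchanged if
$u_q(0,\theta)=+\infty$ is allowed, with demand at an infinite price read as
zero.

\paragraph{Structure of types.}
The proof of Theorem~\ref{thm:unknown} makes no use of the order on $\Theta$,
the density, or increasing differences. They first enter in
Theorem~\ref{thm:sign}.

\section{Main Results}

All results are stated under the assumptions of Section~\ref{sec:model}. For
$p\in\R$, let the demand $D(p,\theta)$ be the unique maximizer of
$u(y,\theta)-py$ over $y\in[0,A]$. Demand is continuous, and it is
nonincreasing in $p$. Laissez faire is the allocation
$\qLF(\theta)=D(c,\theta)$.

The integrand of $W(q,m)$ is uniquely maximized by demand at the price
$c-m(\theta)$. This gives Pigou's principle:
\begin{equation}\label{eq:pigou}
\text{if }q^*(\theta)=D(c-m(\theta),\theta),\text{ then }
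W(q,m)<W(q^*,m)\text{ for every }q\neq q^*.
\end{equation}

\subsection{Unknown Selection}

\begin{theorem}[\citealp{kang26}, Theorem~1]\label{thm:unknown}
Suppose that selection is unknown. Then there is exactly one optimal
allocation, and for some $\und q\in[0,A]$ it is
\[
q_0^*(\theta)=\max\{\qLF(\theta),\und q\}.
\]
\end{theorem}

Type $\theta$ freely chooses the quantity $x$ at the virtual price
$u_q(x,\theta)$. The subsidy that brings him up to a floor of $x$ is therefore
$[c-u_q(x,\theta)]_+$, where $[z]_+=\max\{z,0\}$. The proof adjusts the floor
until these subsidies have mean $\mu$. If the floor reaches $0$ or $A$ first,
it stays there while the prices continue to move.

\begin{proof}
For $t\in\R$, let $x_t$ be the point of $[0,A]$ nearest to $t$, and put
\[
p_t(\theta)=u_q(x_t,\theta)+x_t-t,\qquad m_t(\theta)=[c-p_t(\theta)]_+.
\]
At the price $p_t(\theta)$, the agent's concave objective has slope $t-x_t$ at
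$x_t$. This slope is negative only if $x_t=0$ and positive only if $x_t=A$, so
$D(p_t(\theta),\theta)=x_t$.

Each $m_t(\theta)$ is continuous in $t$, lies between $0$ and $[c+t]_+$, and
increases to $+\infty$ with $t$. Hence $\E_F[m_t]$ is continuous in $t$,
vanishes at $t=-c$, and is unbounded. Fix $t$ with $\E_F[m_t]=\mu$, and set
$m^*=m_t\in\calM_0$ and $\und q=x_t$.

Since $c-m^*=\min\{c,p_t\}$ and demand is nonincreasing in price,
\[
D(c-m^*(\theta),\theta)=\max\{\qLF(\theta),\und q\}=q_0^*(\theta).
\]
Where $m^*>0$, the price $c-m^*$ equals $p_t$, and so $q_0^*=\und q$. Thus
$\E_F[m^*q_0^*]=\mu\und q\leq\E_F[mq_0^*]$ for every $m\in\calM_0$. Together
with \eqref{eq:pigou}, this gives
\begin{equation}\label{eq:saddle}
W(q,m^*)<W(q_0^*,m^*)\leq W(q_0^*,m)
\qquad\text{for all }q\neq q_0^*\text{ and }m\in\calM_0.
\end{equation}
So $q_0^*$ guarantees $W(q_0^*,m^*)$, and every other allocation guarantees
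strictly less. By concavity, $q_0^*$ is implemented by charging $c$ per unit
and forbidding quantities below $\und q$.
\end{proof}

For an interior floor, the equation $\E_F[m_t]=\mu$ reads
$\E_F\big[[c-u_q(\und q,\theta)]_+\big]=\mu$, which is Kang's first-order
condition. As an illustration, let $u(y,\theta)=\theta y-y^2/2$ and $A=c=2$,
with $\theta$ uniform on $[2,3]$ and $\mu\leq1/2$. Then
$\qLF(\theta)=\theta-2$ and $\und q=\sqrt{2\mu}$. The worst-case benefit
$m^*(\theta)=[\und q-\qLF(\theta)]_+$ is the amount by which the agent would
have fallen short of the floor.

\subsection{Positive vs.\ Negative Selection}

\begin{theorem}[\citealp{kang26}, Theorem~2]\label{thm:sign}\hfill
\begin{enumerate}[label=\emph{(\alph*)}]
\item If selection is positive, the only optimal allocation is
$q_+^*(\theta)=D(c-\mu,\theta)$, which results from a subsidy of $\mu$ per
unit.
\item If selection is negative, the only optimal allocation is the floor
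allocation $q_0^*$ of Theorem~\ref{thm:unknown}.
\end{enumerate}
\end{theorem}

In part (a), the constant profile takes the place of $m^*$. Part (b) would
follow at once from \eqref{eq:saddle} if $m^*$ were known to lie in $\calM_-$.
Now $m^*$ is nonincreasing, because increasing differences make $u_q$
nondecreasing in $\theta$. When $d>1$, however, a nonincreasing profile need
not be negatively selected.\footnote{If $\theta_1$ and $\theta_2$ are
negatively correlated, take $m$ affine and decreasing in $\theta_1$, and take
$\phi(\theta)=\theta_2$. For $d=1$, Kang also considers defining $\calM_+$ and
$\calM_-$ by monotonicity of $m$. These smaller sets contain the constant
profile and $m^*$, respectively, so that variant follows from the same
inequalities.} The proof therefore shifts $m^*$ further toward low types.

\begin{proof}
Suppose that $y$ and $y'$ are optimal, under the same schedule $T$, for
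distinct types $\theta\geq\theta'$, respectively. Then
\begin{equation}\label{eq:mono}
u(y',\theta)-u(y,\theta)\leq T(y')-T(y)\leq u(y',\theta')-u(y,\theta'),
\end{equation}
and strict increasing differences rule out $y'>y$. So implementable
allocations are nondecreasing.

(a) The schedule $T(y)=(c-\mu)y$ implements $q_+^*$, which is therefore
nondecreasing. Apply \eqref{eq:pigou} to the constant profile $\mu$, and take
$\phi=q_+^*$ in the definition of $\calM_+$:
\[
W(q,\mu)<W(q_+^*,\mu)\leq W(q_+^*,m)
\qquad\text{for all }q\neq q_+^*\text{ and }m\in\calM_+.
\]
The claim follows because the constant profile lies in $\calM_+$.

(b) Let $X$ and $Y$ be independent types with densities $f$ and $m^*f/\mu$,
and let $Z\in\Theta$ be their coordinatewise minimum. Then $Z$ always equals
one of the $2^d$ vectors that take a fixed set of coordinates from $X$ and the
rest from $Y$. By independence, each of these vectors has a density. So $Z$
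lies in any given null set with probability zero, and it too has a density,
say $g$. Put $m^\circ=\mu g/f\in\calM_0$. Since $Z\leq X$ and $Z\leq Y$, every
bounded nondecreasing $\phi$ satisfies
\begin{equation}\label{eq:min}
\E_F[m^\circ\phi]=\mu\E[\phi(Z)]
\leq\min\big\{\mu\E_F[\phi],\ \E_F[m^*\phi]\big\}.
\end{equation}
The first bound says that $m^\circ\in\calM_-$. The second, with $\phi=q$,
extends \eqref{eq:saddle} to
\[
W(q,m^\circ)\leq W(q,m^*)<W(q_0^*,m^*)\leq W(q_0^*,m)
\]
for all implementable $q\neq q_0^*$ and all $m\in\calM_-$. Hence every such
$q$ has a strictly smaller guarantee than $q_0^*$.
\end{proof}

\subsection{Discussion of Main Results}

The proof of Theorem~\ref{thm:unknown} is short because it finds the worst
case of only one allocation. Every rival is tested against the same profile,
and the test is pointwise. This removes the relaxation to monotone
allocations, the concentrating sequence, the essential infimum, the nested
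maximization, and the separate argument for uniqueness. The only analytic step
left is the intermediate value theorem, applied to $t\mapsto\E_F[m_t]$. Kang's
route has its own advantages: it gives a formula for the guarantee of every
implementable allocation, and it does not draw on the assumed
differentiability of $u$.

The proofs also show that the game between the regulator and Nature has an
exact saddle point in each benchmark: $(q_0^*,m^*)$, $(q_+^*,\mu)$, and
$(q_0^*,m^\circ)$. Under unknown selection they show more. When
$\xi=m^*(\theta)$, the floor is first best. Its guarantee therefore could not
be improved even by a regulator who observed every agent's $\theta$ and $\xi$
and dictated his consumption.

Finally, suppose that $\xi$ measures harm, so that total surplus is $W(q,-m)$.
Virtual taxes then replace virtual subsidies, and the maximum of two types
replaces the minimum.

\begin{theorem}[\citealp{kang26}, Theorems~1$'$ and~2$'$]\label{thm:harm}
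Suppose that the externality is negative. There is a ceiling
$\BAR q\in[0,A]$ such that $\min\{\qLF(\theta),\BAR q\}$ is the only optimal
allocation under both unknown and positive selection. Under negative
selection, the only optimal allocation is $D(c+\mu,\theta)$, which results
from a tax of $\mu$ per unit.
\end{theorem}

The proof is in Appendix~\ref{app:harm}.

\section{Extension to Bounded Support}

Return to a positive externality, and let the regulator know in addition that
$\und\xi\leq m\leq\BAR\xi$, where $0\leq\und\xi\leq\mu\leq\BAR\xi<\infty$. The
distribution $F$ is \emph{associated} if any two bounded nondecreasing
functions of $\theta$ have nonnegative covariance. This holds when $d=1$ and
when the coordinates of $\theta$ are independent \citep{esaryetal67}.

\begin{proposition}\label{prop:support}
Suppose that profiles are restricted to take values in $[\und\xi,\BAR\xi]$.
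\begin{enumerate}[label=\emph{(\alph*)}]
\item If selection is unknown, then for some $\und q\in[0,A]$ the only optimal
allocation is
\[
q^*(\theta)=\max\big\{D(c-\und\xi,\theta),\,
\min\{\und q,D(c-\BAR\xi,\theta)\}\big\}.
\]
\item If selection is negative and $F$ is associated, the same allocation is
the only optimal one.
\end{enumerate}
\end{proposition}

Part (a) is Proposition~3 of \citet{kang26}, where it needs a separate
argument because Nature's best response varies with the allocation. Here it is
enough to truncate the virtual subsidies at the two bounds, as
Appendix~\ref{app:support} shows. Kang proves part (b) for $d=1$. For $d>1$,
that paper allows general $F$ and obtains an asymptotic result as
$\BAR\xi\to\infty$, whereas part (b) is exact but requires association.

\section{Conclusion}

A quantity floor produces the same allocation as a system of personalized
subsidies paid only to the agents whom it constrains. In Kang's model, the
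floor can be chosen so that these subsidies average to the mean external
benefit. A regulator who knows only that mean cannot exclude that they are the
true Pigouvian subsidies. In that event no policy beats the floor, and in
every other event the floor does at least as well as it does then.

\appendix

\section{Omitted Proofs}

Throughout, $x_t$ and $p_t$ are as in the proof of Theorem~\ref{thm:unknown},
so that $D(p_t(\theta),\theta)=x_t$. By increasing differences, $p_t$ is
nondecreasing in $\theta$. In particular,
$-t\leq p_t(\theta)\leq p_t(\BAR\theta)$, where $\BAR\theta$ is the largest
type, and $p_t(\BAR\theta)\to-\infty$ as $t\to+\infty$.

\subsection{Proof of Theorem~\ref{thm:harm}}\label{app:harm}

By the bounds above, $h(t)=\E_F\big[[p_t-c]_+\big]$ is continuous, vanishes
for large $t$, and is unbounded as $t\to-\infty$. Fix $t$ with
$h(t)=\mu$.\footnote{A solution also exists if $u_q(0,\cdot)$ may be infinite.
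The function $h$ is still continuous for $t>0$, and $h(t)\uparrow h(0)$ as
$t\downarrow0$. If $h(0)=\infty$, there is a positive solution. Otherwise
$u_q(0,\cdot)$ is integrable, and $h$ is continuous on $\R$ by dominated
convergence.} Set $m^*=[p_t-c]_+$ and $\BAR q=x_t$. Since
$c+m^*=\max\{c,p_t\}$,
\[
q^*(\theta):=D(c+m^*(\theta),\theta)=\min\{\qLF(\theta),\BAR q\},
\]
and $q^*=\BAR q$ where $m^*>0$. Thus
$\E_F[m^*q^*]=\mu\BAR q\geq\E_F[mq^*]$ for every $m\in\calM_0$. Applying
\eqref{eq:pigou} to $-m^*$ gives
\[
W(q,-m^*)<W(q^*,-m^*)\leq W(q^*,-m)
\qquad\text{for all }q\neq q^*\text{ and }m\in\calM_0.
\]
Charging $c$ per unit and forbidding quantities above $\BAR q$ implements
$q^*$. This settles unknown selection.

For positive selection, construct $m^\circ$ from this $m^*$ as in
Theorem~\ref{thm:sign}(b), with $Z$ the coordinatewise maximum of $X$ and $Y$.
In place of \eqref{eq:min}, every bounded nondecreasing $\phi$ satisfies
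$\E_F[m^\circ\phi]\geq\max\{\mu\E_F[\phi],\E_F[m^*\phi]\}$. So
$m^\circ\in\calM_+$, and $W(q,-m^\circ)\leq W(q,-m^*)$ for every implementable
$q$. Combined with the last display, this shows that $q^*$ is again the only
optimal allocation.

For negative selection, the schedule $T(y)=(c+\mu)y$ implements
$q_-^*(\theta)=D(c+\mu,\theta)$, which is therefore nondecreasing. By
\eqref{eq:pigou} and the definition of $\calM_-$,
\[
W(q,-\mu)<W(q_-^*,-\mu)\leq W(q_-^*,-m)
\qquad\text{for all }q\neq q_-^*\text{ and }m\in\calM_-.
\]
The constant profile $\mu$ lies in $\calM_-$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:support}}\label{app:support}

Let $m_t=\max\{\und\xi,\min\{c-p_t,\BAR\xi\}\}$. Its mean is continuous in
$t$, equals $\und\xi$ at $t=-c$, and equals $\BAR\xi$ for large $t$. Fix $t$
at which the mean is $\mu$, and set $m^*=m_t$ and $\und q=x_t$. The map
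$s\mapsto D(c-s,\theta)$ is nondecreasing, so it commutes with maxima and
minima. Hence $D(c-m^*(\theta),\theta)=q^*(\theta)$.

Where $q^*>\und q$, we have $m^*>c-p_t$, which forces $m^*=\und\xi$. Where
$q^*<\und q$, we have $m^*<c-p_t$, which forces $m^*=\BAR\xi$. So
$(m-m^*)(q^*-\und q)\geq0$ for every admissible $m$. Taking expectations and
using \eqref{eq:pigou},
\[
W(q,m^*)<W(q^*,m^*)\leq W(q^*,m)
\qquad\text{for all }q\neq q^*\text{ and all admissible }m.
\]
For implementation, let $T$ be the continuous convex schedule with $T(0)=0$,
slope $c-\BAR\xi$ below $\und q$, and slope $c-\und\xi$ above it. By the two
cases just described, $c-m^*(\theta)$ is a subgradient of $T$ at
$q^*(\theta)$. Since $q^*(\theta)$ is demanded at that price, it also
maximizes $u(y,\theta)-T(y)$. This proves (a).

The profile $m^*$ is bounded and nonincreasing. If $F$ is associated, it
therefore lies in $\calM_-$, and the same display proves (b). \qed

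\subsection{Mechanisms That Elicit the Externality}\label{app:reports}

Let an incentive-compatible direct mechanism assign the quantity
$Q(\theta,\xi)$ and a payment to each report $(\theta,\xi)$. Evaluate it by
its worst-case surplus over all joint distributions of $(\theta,\xi)$ with
marginal $F$ and profile in the relevant set $\calM$. Let $q^*$ be the optimal
allocation in Theorem~\ref{thm:unknown}, \ref{thm:sign}, or~\ref{thm:harm},
and let $V$ be its guarantee. I claim that the mechanism guarantees at most
$V$, and that it guarantees $V$ only if $Q(\theta,\xi)=q^*(\theta)$ for every
interior $\theta$ and every $\xi$.

An agent's own $\xi$ does not affect his ranking of reports, and reports that
receive the same quantity must carry the same payment. The mechanism thus
defines a schedule, infinite off the range of $Q$, under which $Q(\theta,\xi)$
is optimal for type $\theta$. Each proof above supplies a profile
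$\hat m\in\calM$ (namely $m^*$, $\mu$, or $m^\circ$) at which $q^*$ yields $V$
and every other implementable allocation yields strictly less. Let Nature set
$\xi=\hat m(\theta)$. The allocation $Q(\theta,\hat m(\theta))$ is
implementable, so surplus is at most $V$. Equality requires this allocation to
agree with $q^*$ on a set $G$ of full measure, which is dense because $f>0$.

In that case, take an interior $\theta$ and types $\theta',\theta''\in G$ with
$\theta'<\theta<\theta''$ in every coordinate. By \eqref{eq:mono} and strict
increasing differences,
$q^*(\theta')\leq Q(\theta,\xi)\leq q^*(\theta'')$ for every $\xi$. Since
$q^*$ is continuous, letting $\theta'$ and $\theta''$ tend to $\theta$ proves
the claim. \qed

\end{document}
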